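# Quantum Sparse Recovery Beyond the Incoherence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a state that is a superposition of $K$ atoms from a dictionary of size $m$ and mutual incoherence $\mu$. Such a decomposition can be found in polynomial time when $\mu K$ is below about $1/2$, and finding one is NP-hard for unrestricted dictionaries. We determine what happens in between, for polynomially bounded conditioning and precision. For $\mu K\le \frac12+\delta$ we give an algorithm with running time $m^{O(1+\log m/\log(1/\delta))}$. Under the quantum Exponential Time Hypothesis, this exponent is optimal up to a constant factor. Polynomial time therefore extends to $\delta=m^{-\Omega(1)}$ and fails for $\delta=m^{-o(1)}$. For every constant $\mu K>1/2$ the complexity is $m^{\Theta(\log m)}$. For larger $\mu K$ the exponent is $(\mu K)^2$, up to a logarithmic factor. The same results hold for classical sparse recovery. Unconditionally, we show that the quantum query complexity jumps from $\widetilde O(\sqrt m)$ to $\Omega(m^{2/3})$ exactly at $\mu=1/(2K-1)$, and that $\widetilde O(m^{K/(K+1)})$ queries suffice for every dictionary when $K$ is fixed.

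## I. Introduction

Tomography of a general pure state in dimension $N$ takes $\widetilde\Theta(N/\epsilon)$ calls to a state-preparation unitary [1], so any large saving must come from a promise on the state. Bellante, Vanerio, and Zanero [2] proposed sparsity in a non-orthogonal dictionary as such a promise. They proved that finding a sparsest decomposition is NP-hard in general. They also showed that their Quantum Orthogonal Matching Pursuit (QOMP) is efficient whenever, with some slack,

$$K<\tfrac12\left(1+1/\mu\right). \tag{1}$$

They left open which other promises make the problem tractable, and whether other algorithms reach further.

> *Is condition (1) a limitation of the known algorithms, or of the problem itself?*

Condition (1) has been the standard worst-case guarantee of classical sparse approximation for two decades [3–5]. It is sharp for *uniqueness* of the representation [6]. That does not settle the computational question, because any representation with $K$ atoms serves equally well for tomography, compression, or state preparation. The NP-hardness proofs [2, 7] do not settle it either, since they use dictionaries with $\mu K$ of order $K$.

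> *How does the cost of sparse recovery grow with $\mu K$?*

*This work.* We answer both questions.

1. We prove that no polynomial-time algorithm, classical or quantum, improves the constant $1/2$ in (1), assuming the quantum Exponential Time Hypothesis (Theorems 2 and 5).
2. We give an algorithm that matches this lower bound, works for every value of $\mu K$, and tolerates noise (Theorem 11).
3. We show that the quadratic dependence of its exponent on $\mu K$ is necessary (Theorem 6).
4. We bound the number of sparse representations, tightly near the threshold (Theorem 12).
5. We show that the quadratic query speedup of QOMP ends exactly where (1) fails (Theorem 13).

*Outline.* Section III states the problem and the main theorem. Section IV proves the lower bounds, and Section V lists the tools we cite. Section VI presents the algorithm, Section VII treats exact recovery, and Section VIII treats query complexity.

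## II. Notation

We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base 2. The inner product is $\langle u,v\rangle=u^\dagger v$, and $\|\cdot\|$ is the Euclidean or operator norm. The restriction of a vector $z$ to a set $\Lambda$ is $z_\Lambda$, and $\overline\Lambda$ is the complement of $\Lambda$.

A dictionary $D\in\mathbb C^{N\times m}$, with $m\ge2$, has unit columns $d_a$ called atoms. Its Gram matrix and mutual incoherence are

$$G=D^\dagger D=I+E,\qquad \mu=\max_{a,b}|E_{ab}|.$$

We let $\sigma_{\min}(D_\Lambda)$ be the minimum of $\|Dz\|$ over unit vectors $z$ supported on $\Lambda$. Since $|\langle z,Ez\rangle|\le\mu\|z\|_1^2$, every $z$ satisfies

$$\big|\,\|Dz\|-\|z\|\,\big|\le\sqrt\mu\,\|z\|_1. \tag{2}$$

The *size* of a 3-CNF formula is the larger of its numbers of variables and clauses.

## III. Sparse recovery and incoherence

### A. The problem

We use the access model of [2]. The algorithm may call $U_s:|0\rangle\mapsto|s\rangle$ and $U_D:|a\rangle|0\rangle\mapsto|a\rangle|d_a\rangle$, their inverses, and their controlled versions.

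**Definition 1** (Recovery at incoherence level $\rho$, $\mathcal{QP}(\rho)$). We are given $U_s$, $U_D$, an integer $K\le m$, and $\gamma,\epsilon\in(0,1]$. We are promised that $\mu K\le\rho$, and that $s=Dx$ for some $x$ whose support $\Lambda$ has $|\Lambda|\le K$ and $\sigma_{\min}(D_\Lambda)\ge\gamma$. The task is to find, with probability at least $2/3$, at most $K$ atoms whose span is within distance $\epsilon$ of $s$.

This is the task that QOMP solves under (1) [2, Theorem 40]. When $\rho<1$, the conditioning promise holds automatically with $\gamma^2=1-\rho$. We call an instance *polynomially bounded* if $1/\gamma$, $1/\epsilon$, $\log N$, and the cost of an oracle call are all $m^{O(1)}$.

Our time lower bounds assume the *quantum Exponential Time Hypothesis* (QETH): for some $c_0>0$, no bounded-error quantum algorithm decides 3-CNF formulas of size $\nu$ in time $O(2^{c_0\nu})$. By the sparsification lemma [8], counting only variables gives an equivalent hypothesis.

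### B. Earlier work

Basis pursuit and orthogonal matching pursuit both succeed under (1) [3–5]. Approximation guarantees are known when $\mu K$ is a small constant [9]. Knowing $g$ atoms of the support adds $g/2$ to the right side of (1) [10]. Guessing those atoms thus gains a constant number of atoms in polynomial time, and reaches $\mu K=\frac12+\delta$ in time $m^{O(1+\delta K)}$.

On the negative side, Çivril [11] proved hardness of approximation for dictionaries of small coherence, with $\mu K$ still unbounded. Abo Khamis et al. [12] introduced the question of how many sparse representations can coexist. Recent quantum work treats sparsity in the computational basis [13] and states of bounded extent [14]. To our knowledge, no quasi-polynomial algorithm and no hardness result was known for constant $\mu K>1/2$.

### C. Summary of the results

***Time complexity.*** Call a function of $m$ *regular* if it is computable in time $m^{O(1)}$ and changes by at most a factor of 2 from $m$ to $m+1$.

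**Theorem 2** (Complexity of sparse recovery). *There is a constant $\alpha>0$ such that the following hold for polynomially bounded instances and regular $\delta$ and $\rho$.*

1. *For $0<\delta\le\frac12$, the problem $\mathcal{QP}(\frac12+\delta)$ can be solved in time $m^{O(1+\log m/\log(1/\delta))}$. If $\delta=m^{-o(1)}$, then QETH rules out time $m^{\alpha\log m/\log(1/\delta)}$.*
2. *For $\rho\ge1$, the problem $\mathcal{QP}(\rho)$ can be solved in time $m^{O(\rho^2\log m)}$. If $\rho\le m^{1/8}$, then QETH rules out time $m^{\alpha(\rho^2+\log m)}$.*

| Bound on $\mu K$ | Complexity (lower bounds under QETH) |
|---|---|
| $\frac12+m^{-\Omega(1)}$ | polynomial |
| $\frac12+\delta$, with $\delta=m^{-o(1)}$ | $m^{\Theta(\log m/\log(1/\delta))}$ |
| any constant above $\frac12$ | $m^{\Theta(\log m)}$ |
| $m^{o(1)}$ | at most $2^{m^{o(1)}}$, hence not NP-hard |
| $m^{\Omega(1)}$ | NP-hard |

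The algorithm uses the quantum computer only to estimate inner products, and the hard instances are explicit. Theorem 2 therefore also holds for classical algorithms on classical inputs, under the classical hypothesis.

***Query complexity.*** For fixed $K,\gamma,\epsilon$ and fixed $\mu<1/(2K-1)$, QOMP makes $\widetilde O(\sqrt m)$ queries. We show that $\Omega(m^{2/3})$ queries are necessary at $\mu=1/(2K-1)$, which is tight for $K=2$. For unrestricted dictionaries, the worst-case exponent of $m$ lies between $1-O(1/\sqrt K)$ and $1-1/(K+1)$.

## IV. Sparse recovery is hard above the threshold

Both reductions begin by grouping a formula into large blocks, as in birthday repetition [15]. We need no PCP.

**Lemma 3** (Block encoding). *Let $|\Sigma|\ge4$. From a formula of size at most $h\lfloor\frac12\log|\Sigma|\rfloor$ one can compute, in time $\mathrm{poly}(h,|\Sigma|)$, relations $R_{ij}\subseteq\Sigma^2$ for $i,j\in[h]$ with the following property. The formula is satisfiable if and only if there are labels $a_i,b_j\in\Sigma$ with $(a_i,b_j)\in R_{ij}$ for all $i,j$. Any such labels determine a satisfying assignment.*

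*Proof.* Split the variables into $h$ blocks, and the clauses into $h$ blocks, each of size at most $\frac12\log|\Sigma|$. Through fixed surjections, read $a_i$ as an assignment to variable block $i$, and $b_j$ as a choice of one literal from each clause of block $j$. Put $(a,b)\in R_{ij}$ if every literal chosen by $b$ whose variable lies in block $i$ is true under $a$. ∎

We call such labels *consistent*.

### A. Near the threshold

At $\mu=1/(2K-1)$, the obstruction to uniqueness comes from regular simplices. We make it hard to find one.

**Lemma 4** (Lifting). *Let $v_a$ be unit vectors orthogonal to $s$, let $0<c<1$, and set $d_a=\sqrt c\,s+\sqrt{1-c}\,v_a$.*

1. *If $|\Lambda|=K$ and $\langle v_a,v_b\rangle=-\frac1{K-1}$ for distinct $a,b\in\Lambda$, then $s$ is in the span of $D_\Lambda$ and $\sigma_{\min}(D_\Lambda)^2\ge\min(cK,1-c)$.*
2. *If $\|\sum_{a\in\Lambda}z_av_a\|^2\ge\lambda|\sum_{a\in\Lambda}z_a|^2$ for all $z$, then the squared distance from $s$ to the span of $D_\Lambda$ is at least $\frac{\kappa}{1+\kappa}$, where $\kappa=\lambda(1-c)/c$.*

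*Proof.* In the first case $\|\sum_\Lambda v_a\|^2=0$, so $\sum_\Lambda d_a=K\sqrt c\,s$. The Gram matrix of these atoms has eigenvalues $cK$ and $(1-c)K/(K-1)$.

In the second case put $\zeta=\sqrt c\sum z_a$. Then $\|s-Dz\|^2\ge|1-\zeta|^2+\kappa|\zeta|^2\ge\kappa/(1+\kappa)$. ∎

Our vectors $v_a$ come from the affine polar graph, whose largest cliques become regular simplices. Simplices inside frames have been studied by Fickus et al. [16].

**Theorem 5** (Hard instances near the threshold). *There is a constant $c_1>0$ with the following property. Let $m^{-1/24}\le\delta\le\frac12$. A formula of size at most $c_1\log^2m/\log(1/\delta)$ can be turned, in time $\mathrm{poly}(m)$, into a state $s$, a dictionary of $m$ atoms, and an integer $K$ with $\mu K\le\frac12+\delta$, such that:*

1. *if the formula is satisfiable, then $s$ is $K$-sparse on a support with $\sigma_{\min}\ge1/\sqrt2$;*
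2. *any set of at most $K$ atoms whose span is within $1/(3K)$ of $s$ yields a satisfying assignment in time $\mathrm{poly}(m)$.*

*Proof.* Let $q$ be the least power of two with $q\ge2/\delta$, so that $4\le q\le\delta^{-3}$. Put

$$h=\left\lfloor\frac{\log m}{8\log q}\right\rfloor\ge1,\qquad n=4h,\qquad K=q^n.$$

Apply Lemma 3 with $\Sigma=\mathbb F_q^h$. It accommodates formulas of size $\Omega(h^2\log q)=\Omega(\log^2m/\log(1/\delta))$.

**The frame.** For a point $p=(u,w)\in\mathbb F_q^n\times\mathbb F_q^n$, let $Q(p)=u\cdot w$. Call distinct points $p,p'$ *adjacent* if $Q(p-p')=0$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The set $\Xi=\{(\xi,\zeta):\xi\cdot\zeta\ne0\}$ has $K(K-1)(q-1)/q$ elements. Define

$$v_p=|\Xi|^{-1/2}\sum_{(\xi,\zeta)\in\Xi}\chi(u\cdot\xi+w\cdot\zeta)\,|\xi,\zeta\rangle .$$

For $p\ne0$ the character sum over all $(\xi,\zeta)$ vanishes. Hence

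$$\sum_{\Xi}\chi(u\cdot\xi+w\cdot\zeta)=-\frac1q\sum_{\tau\in\mathbb F_q}\sum_{\xi,\zeta}\chi(\tau\,\xi\cdot\zeta+u\cdot\xi+w\cdot\zeta)=-\frac Kq\sum_{\tau\ne0}\chi\!\left(-\frac{Q(p)}{\tau}\right).$$

The last sum is $q-1$ if $Q(p)=0$, and $-1$ otherwise. For $p\neq p'$ this gives

$$\langle v_p,v_{p'}\rangle=\begin{cases}-\dfrac1{K-1}&\text{if $p,p'$ are adjacent,}\\[2mm] \dfrac1{(q-1)(K-1)}&\text{otherwise.}\end{cases} \tag{3}$$

**Reduction construction.** Split $[n]$ into four blocks $I_1,\dots,I_4$, each identified with $[h]$. Let $P$ consist of the points $(u,w)$ with $u\cdot w=0$ that obey four rules:

- if $u=0$, then $w=0$;
- if $u=e_i$ with $i\in I_1$, then $w$ is supported on $I_3$;
- if $u=e_j$ with $j\in I_2$, then $w$ is supported on $I_4$;
- if $u=e_i+e_j$ with $i\in I_1$ and $j\in I_2$, then $(w_{I_3},w_{I_4})\in R_{ij}$.

Let $s$ be a new basis vector. Lift the vectors $v_p$, for $p\in P$, by Lemma 4 with $c=1/(2K-1)$. This gives at most $q^{2n}\le m$ atoms. Pad to exactly $m$ atoms with new basis vectors, which never help to approximate $s$.

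By (3), distinct lifted atoms have overlap $-c$ or $c\,\frac{q+1}{q-1}$. Since $q\ge4$ and $K\ge q^4$,

$$\mu K\le\frac{q+1}{q-1}\cdot\frac K{2K-1}\le\frac12+\frac2q\le\frac12+\delta.$$

**Reduction correctness.**

*(1) A satisfying assignment gives a sparse representation.* Take consistent labels. Let $M_0$ be the matrix whose column $i\in I_1$ is $a_i$ placed on $I_3$, whose column $j\in I_2$ is $b_j$ placed on $I_4$, and whose other columns are zero. Put $M=M_0-M_0^{T}$, so that $u\cdot Mu=0$ for all $u$. The $K$ points $(u,Mu)$ lie in $P$ and are pairwise adjacent. Lemma 4(1) applies.

*(2) A good approximation gives a satisfying assignment.* Suppose that $\Lambda\subseteq P$ has at most $K$ points and is not a clique of size $K$. For $z$ supported on $\Lambda$, put $r_p=|z_p|$ and $r=\max_pr_p$. Pad the list of the $r_p$ with zeros to length $K$. By (3),

$$(K-1)\Big\|\sum_p z_pv_p\Big\|^2\ \ge\ \sum_{\{p,p'\}}(r_p-r_{p'})^2+\sum_{\{p,p'\}\subseteq\Lambda\text{ non-adjacent}}r_pr_{p'} .$$

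If some entry of the padded list is at most $r/2$, the first sum is at least $r^2/4$. Otherwise $|\Lambda|=K$, so a non-adjacent pair exists, and the second sum is at least $r^2/4$.

Since $|\sum z_p|\le Kr$, Lemma 4(2) applies with $\lambda=1/(4K^3)$. This gives $\kappa\ge1/(4K^2)$, so the span of $D_\Lambda$ is at distance more than $1/(3K)$ from $s$.

A good approximation therefore uses a clique $\Lambda\subseteq P$ of size $q^n$. The form $Q$ vanishes on the points of $\Lambda$ and on their differences. Hence the nondegenerate bilinear form $u\cdot w'+u'\cdot w$ vanishes on the span of $\Lambda$. That span has dimension at most $n$, so it equals $\Lambda$.

By the first rule, $\Lambda$ is the graph of a linear map $M$. By the other three rules, the labels $a_i=(Me_i)_{I_3}$ and $b_j=(Me_j)_{I_4}$ are consistent. ∎

Choosing $c=K^{-4}$ in the same proof gives $\mu\le1/(K-1)$, $\gamma=K^{-3/2}$, and $\kappa\ge K/5$. Thus at $\mu K=1+o(1)$ the hardness persists for every constant $\epsilon<1$.

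### B. Far from the threshold

**Theorem 6** (Hard instances at large incoherence). *There is a constant $c_2>0$ with the following property. Let $9\le\rho\le m^{1/8}$. A formula of size at most $c_2\rho^2\log m$ can be turned, in time $\mathrm{poly}(m)$, into a state $s$, a dictionary of $m$ atoms, and an integer $K$ with $\mu K\le\rho$, such that:*

1. *if the formula is satisfiable, then $s$ is $K$-sparse on a support with $\sigma_{\min}\ge1/m$;*
2. *any set of at most $K$ atoms whose span is within $m^{-3}$ of $s$ yields a satisfying assignment in time $\mathrm{poly}(m)$.*

*Proof.* Let $r=2h$ be the largest power of two not exceeding $\rho^2/36$, and let $n=\lfloor m^{1/4}\rfloor$. Apply Lemma 3 with $\Sigma=[n]$, which accommodates size $\Omega(\rho^2\log m)$. We regard the $r$ labels as the coordinates of a vector $u$. Below, $i$ ranges over the first half of the coordinates and $j$ over the second half.

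**Reduction construction.** We define equations $\omega_e\cdot u=\beta_e$ in groups. The equations of one group share a normal vector, and their offsets differ by at least $1/2$.

| Type | One group for each | Normal $\omega$ | Offsets $\beta$ |
|---|---|---|---|
| A | $k\in[r]$ | $e_k$ | all of $[n]$ |
| B | pair $(i,j)$ | $e_i+ne_j$ | for $(a,b)\in[n]^2$: $a+nb$ if $(a,b)\in R_{ij}$, otherwise $a+nb+\frac12$ |
| C | pair $(i,j)$ | $ne_i-e_j$ | $na-b$ for $(a,b)\in[n]^2$ |
| H | row of an $r\times r$ Hadamard matrix | that $\pm1$ row | the integers in $[-rn^2,rn^2)$ |

There are $m'\le3r^2n^2\le m$ equations. Let $A_1$ have one row $\omega_e$ for each equation of type A, B, or C. Let $A_2$ have one row for each equation of type H. The cross terms of types B and C cancel, so $A_1^TA_1=\lambda_1^2I$ and $A_2^TA_2=\lambda_2^2I$, where

$$\lambda_1^2=n+hn^2(n^2+1),\qquad \lambda_2^2=2r^2n^2,\qquad \lambda_1,\lambda_2\le m/2 .$$

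With the isometries $X=A_1/\lambda_1$ and $Y=A_2/\lambda_2$, define

$$G=\begin{pmatrix}I&-XY^T\\-YX^T&I\end{pmatrix},\qquad D=G^{1/2}.$$

The matrix $G$ has unit diagonal and eigenvalues in $\{0,1,2\}$. Its kernel is $\{(Xu,Yu):u\in\mathbb C^r\}$. Moreover,

$$\mu\le\frac{n+1}{\lambda_1\lambda_2}\le\frac2{r^{3/2}n^2},\qquad\text{so}\qquad \mu m'\le6\sqrt r\le\rho .$$

Let $x(u)$ have entries $\omega_e\cdot u-\beta_e$, divided by $\lambda_1$ or $\lambda_2$ according to the block. The solutions of $Dy=s_0:=Dx(0)$ are exactly the vectors $x(u)$. We have $s_0\ne0$ because the offsets in a group are distinct. Also $\|x(0)\|_\infty\le n$, so $\|s_0\|\le m$.

Set $s=s_0/\|s_0\|$, and let $K$ be $m'$ minus the number of groups. Pad to $m$ atoms as before.

**Reduction correctness.**

*(1)* If $u$ lists consistent labels, then $x(u)$ has one zero in each group and is $K$-sparse. Let $z$ be any vector on the same support. Write $z=(Xu',Yu')+z'$ with $z'\perp\ker D$, so that $\|z'\|\le\|Dz\|$. Since $z$ vanishes at one equation of each type A group, $\|u'\|\le\lambda_1\|z'\|$. Therefore

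$$\|z\|^2\le(2\lambda_1^2+1)\|Dz\|^2\le m^2\|Dz\|^2.$$

*(2)* After rescaling, we have a $K$-sparse $y$ with $\|Dy-s_0\|\le m^{-2}$. It lies within $m^{-2}$ of some $x(u)$. Every unused atom $e$ therefore satisfies $|\omega_e\cdot u-\beta_e|\le1/m$. So each group has at most one unused atom, and by the choice of $K$ it has exactly one.

The unused atoms of type A give labels in $[n]$ within $1/m$ of the coordinates of $u$. The unused atom of the type B group $(i,j)$ then satisfies

$$|a_i+nb_j-\beta_e|\le(n+2)/m<1/2.$$

Hence $\beta_e=a_i+nb_j$, which means $(a_i,b_j)\in R_{ij}$. ∎

For $\rho=m^b$ with constant $0<b\le1/8$, this is a polynomial-time reduction. This gives the NP-hardness in the last row of the table in Section III C.

*Proof of the lower bounds in Theorem 2.* Let $\tau(m)$ be $\log m/\log(1/\delta)$ in part 1 and $\rho^2+\log m$ in part 2. In both cases $\tau\to\infty$.

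For large $m$, formulas of size $c_3\tau\log m$ embed into instances with $m$ atoms, where $c_3$ is an absolute constant. In part 1 this is Theorem 5. In part 2, use Theorem 6 if $\rho^2\ge81\log m$, and otherwise use Theorem 5 with $\delta=1/2$.

Given a formula of size $\nu$, take the least $m$ with $c_3\tau(m)\log m\ge\nu$. By regularity, $\tau\log m=O(\nu)$. All vectors are explicit and have dimension $\mathrm{poly}(m)$, so $U_s$ and $U_D$ can be compiled into $\mathrm{poly}(m)$ gates with exponentially small error.

Run the supposed algorithm for $m^{\alpha\tau}$ steps, decode an assignment, and check it. This decides the formula in time $m^{\alpha\tau+O(1)}=2^{O(\alpha\nu)+o(\nu)}$. For small enough $\alpha$, this contradicts QETH. ∎

## V. Background

**Lemma 7** (Uniform sampling bounds [17, Lemmas 26.2, 26.8, 26.9]). *Let $b,b_1,\dots,b_t$ be i.i.d., let $\varepsilon_i$ be independent uniform signs, and let $\mathcal F$ be a uniformly bounded class of real functions. Then*

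$$\mathbb E\sup_{f\in\mathcal F}\Big(\mathbb E|f(b)|-\frac1t\sum_i|f(b_i)|\Big)\le\frac2t\,\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_if(b_i).$$

*For a finite set $V\subseteq[-\mu,\mu]^t$, we also have $\mathbb E\max_{v\in V}\sum_i\varepsilon_iv_i\le\mu\sqrt{2t\ln|V|}$.*

**Lemma 8** (Quantum query bounds).

1. *Amplitude estimation distinguishes acceptance probability at least $5p$ from at most $p$ with $O(1/\sqrt p)$ reflections [18].*
2. *Distinguishing one-to-one from two-to-one functions on $n$ points, with a large range, takes $\Omega(n^{1/3})$ queries [19].*
3. *Fix $k$ and an abelian group of order at least $n^k$. Deciding whether $k$ of $n$ given group elements sum to zero takes $\Omega(n^{k/(k+1)})$ queries [20].*

## VI. The pinned basis pursuit algorithm

Basis pursuit fails above the threshold because the interference $Ex$ between atoms can be as large as $x$ itself. We show that it succeeds again once the interference is fixed at a few coordinates. The algorithm tries every choice of those coordinates and their values.

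Enumerating a small sample and then solving a convex program is an idea from the computation of Nash equilibria [21, 22]. Our definition below is a variant of the null space property [4].

### A. Pinning sets

**Definition 9** (Pinning set). Let $x\neq0$ have support $\Lambda$ with $|\Lambda|\le K$. Let $\sigma_a=x_a/|x_a|$ on $\Lambda$ and $\sigma_a=0$ elsewhere. A set $J\subseteq\Lambda$ *pins $x$ with margin $\theta$* if, for all $z\in\mathbb C^m$,

$$|\langle\sigma,Ez\rangle|+\|(Ez)_\Lambda\|_1\le(1-\theta)\|z\|_1+2K\|(Ez)_J\|_\infty . \tag{4}$$

The empty set pins every $x$ with margin $1-2\mu K$, which is essentially condition (1).

**Theorem 10** (Small pinning sets). *Let $\mu K\le\rho$. Every nonzero $K$-sparse vector is pinned with margin $\theta$ by a set of size at most $t$, for each of the following choices:*

1. *$\theta=\frac12$ and $t=\lceil1296\,\rho^2\ln(2m)\rceil$;*
2. *$\theta=\delta$ and $t=O(1+\log m/\log(1/\delta))$, if $\rho=\frac12+\delta$ with $0<\delta\le\frac12$.*

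*Proof.* Let $k=|\Lambda|$. Draw $b_1,\dots,b_t$ independently and uniformly from $\Lambda$, and let $J=\{b_1,\dots,b_t\}$.

*1)* Consider

$$\Delta=\sup_{\|z\|_1\le1}\Big(\sum_{b\in\Lambda}|(Ez)_b|-\frac kt\sum_i|(Ez)_{b_i}|\Big).$$

Let $\Delta'$ be the same supremum with $|\mathrm{Re}(\cdot)|$ in place of $|\cdot|$. The average of $|\mathrm{Re}(e^{\mathrm i\phi}\zeta)|$ over $\phi$ is $2|\zeta|/\pi$, and the $\ell_1$ ball is invariant under phases. Hence $\Delta\le\frac\pi2\Delta'$.

Apply the first bound of Lemma 7 to the functions $b\mapsto\mathrm{Re}(Ez)_b$. Then apply the second bound to real and imaginary parts separately. This gives

$$\mathbb E\Delta\le\frac{\pi k}t\,\mathbb E\max_a\Big|\sum_i\varepsilon_iE_{b_ia}\Big|\le\frac{\pi k}t\cdot2\mu\sqrt{2t\ln(2m)}\le9\rho\sqrt{\frac{\ln(2m)}t}\le\frac14 .$$

Fix a sample with $\Delta\le\frac14$. Then for all $z$,

$$\|(Ez)_\Lambda\|_1\le\tfrac14\|z\|_1+K\|(Ez)_J\|_\infty .$$

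Since $|\langle\sigma,Ez\rangle|\le\|(Ez)_\Lambda\|_1$, inequality (4) follows.

*2)* If $\delta>2^{-36}$, part 1 suffices. Otherwise put $\eta=12\delta$ and

$$p=\frac{\eta k}t\sum_i\sigma_{b_i}e_{b_i}.$$

The random vectors $X^{(i)}=\frac k\rho\,\sigma_{b_i}Ee_{b_i}$ have entries in the unit disc and mean $f=E\sigma/\rho$. If $\overline X$ is their average, then $E(\sigma-p)=\rho(f-\eta\overline X)$. We claim that with positive probability

$$|f_a-\eta\overline X_a|\le1-\eta/2\qquad\text{for all }a\in[m]. \tag{5}$$

If $|f_a|\le1-2\eta$, this always holds.

If $|f_a|>1-2\eta$, the mean is close to the boundary of the disc, so the variance is small: $\mathbb E|X^{(i)}_a-f_a|^2\le1-|f_a|^2\le4\eta$. Call the index $i$ *bad* if $|X_a^{(i)}-f_a|>\frac14$. By Chebyshev's inequality, this has probability at most $64\eta$. More than $t/8$ indices are therefore bad with probability at most

$$2^t(64\eta)^{t/8}\le(2^{18}\delta)^{t/8}\le\delta^{t/16}.$$

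For $t=\lceil16\log(2m)/\log(1/\delta)\rceil$, this is at most $1/(2m)$. If at most $t/8$ indices are bad, then $|\overline X_a-f_a|\le\frac14+\frac28=\frac12$, and so

$$|f_a-\eta\overline X_a|\le(1-\eta)|f_a|+\eta/2\le1-\eta/2.$$

A union bound over $a$ proves the claim.

Fix a sample satisfying (5). Since $E$ is Hermitian and $\|p\|_1\le K$,

$$|\langle\sigma,Ez\rangle|\le\rho(1-\eta/2)\|z\|_1+K\|(Ez)_J\|_\infty .$$

Also $\|(Ez)_\Lambda\|_1\le\rho\|z\|_1$. Adding the two bounds gives (4), because $\rho(2-\eta/2)=(1+2\delta)(1-3\delta)\le1-\delta$. ∎

### B. The algorithm

The inputs are $K$, a bound $\rho\le m$ on $\mu K$, a noise level $\epsilon\in(0,1]$, and a coefficient bound $B\ge1$. Take $(t,\theta)$ from Theorem 10 and put $L=\sqrt{K(1+\rho)}$. For $J\subseteq[m]$ and $w\in\mathbb C^J$, define the convex function

$$\Psi_{J,w}(y)=\|y\|_1+2K\|(Ey)_J-w\|_\infty+3L\|Dy-s\| .$$

**1. Estimation.** Estimate the Gram matrix of $s$ and all atoms with Hadamard tests. Replace the estimate by a nearest positive semidefinite matrix and take its square root.

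Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$. So $\mathrm{poly}(mB/\epsilon)$ tests determine $s$ and $D$, up to a common isometry, to any inverse-polynomial accuracy. Choose the accuracy so that, on the ball $\|y\|_1\le B$, the computed values of $\|Dy-s\|$ and of every $\Psi_{J,w}$ are correct to within $\epsilon/3$.

**2. Enumeration.** Go through all $J$ with $|J|\le t$, and all $w\in\frac\epsilon K(\mathbb Z+\mathrm i\mathbb Z)^J$ with $\|w\|_\infty\le B+1$.

**3. Convex minimization.** For each pair, minimize the computed $\Psi_{J,w}$ over the ball to within $\epsilon/3$. Keep the $K$ largest entries of the result as a candidate.

**4. Output.** Return the candidate with the smallest computed residual.

**Theorem 11** (Approximate recovery). *Suppose that $\mu K\le\rho$, and that some nonzero $K$-sparse $x$ has $\|x\|_1\le B$ and $\|s-Dx\|\le\epsilon$. With probability at least $2/3$, the algorithm returns a $K$-sparse $y^*$ with*

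$$\|s-Dy^*\|\le35(1+\rho)\,\epsilon/\theta .$$

*It uses $\mathrm{poly}(mB/\epsilon)$ Hadamard tests and $(mB/\epsilon)^{O(t)}$ classical operations.*

*Proof.* There are $(mB/\epsilon)^{O(t)}$ pairs $(J,w)$, and each minimization takes polynomial time. It remains to exhibit one good candidate.

Let $J$ pin $x$, and let $w$ be a grid point with $\|w-(Ex)_J\|_\infty\le\epsilon/K$. Let $y$ be the approximate minimizer found for this pair, and put $z=y-x$. Then $\Psi_{J,w}(y)\le\Psi_{J,w}(x)+\epsilon$.

*Growth of the $\ell_1$ norm.* We have

$$\|y\|_1-\|x\|_1\ge\mathrm{Re}\langle\sigma,z\rangle+\|z_{\overline\Lambda}\|_1\ge\|z\|_1-\big(|\langle\sigma,z\rangle|+\|z_\Lambda\|_1\big).$$

Since $\|D_\Lambda\|^2\le1+\rho$, we also have $\|(Gz)_\Lambda\|_1\le L\|Dz\|$. Substituting $z=Gz-Ez$ in the bracket and applying (4) gives

$$\|y\|_1-\|x\|_1\ge\theta\|z\|_1-2L\|Dz\|-2K\|(Ez)_J\|_\infty . \tag{6}$$

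*Stability.* By (6) and the triangle inequality,

$$\Psi_{J,w}(y)\ge\|x\|_1+\theta\|z\|_1+L\|Dz\|-2\epsilon-3L\epsilon .$$

On the other hand, $\Psi_{J,w}(x)\le\|x\|_1+2\epsilon+3L\epsilon$. As $L\ge1$, we obtain $\theta\|z\|_1+L\|Dz\|\le11L\epsilon$. In particular,

$$\|Dz\|\le11\epsilon,\qquad \sqrt\mu\,\|z\|_1\le11(1+\rho)\epsilon/\theta .$$

*Truncation.* Let $y'$ keep the $K$ largest entries of $y$. Both the $\ell_1$ norm and the $\ell_2$ norm of $y-y'$ are at most those of $y_{\overline\Lambda}=z_{\overline\Lambda}$. Using (2) twice,

$$\|D(y-y')\|\le\|z\|+\sqrt\mu\|z\|_1\le\|Dz\|+2\sqrt\mu\|z\|_1 .$$

Hence $\|s-Dy'\|\le23\epsilon+22(1+\rho)\epsilon/\theta$. Selecting by computed residuals loses less than $\epsilon$ more. Since $\theta\le\frac12$, the stated bound follows. ∎

For constant $\mu K$, this is a constant-factor approximation of the best $K$-term error subject to the coefficient bound, and it uses no extra atoms.

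*Proof of the upper bounds in Theorem 2.* The promise gives $\|x\|_1\le B:=\sqrt K/\gamma$. We may assume $\delta\ge1/m$ and $\rho\le m$. Run the algorithm at noise level $\epsilon\theta/(35(1+\rho))$. ∎

## VII. Exact sparse recovery

A pinning set also yields a dual certificate in the sense of Fuchs [23]. This lets us recover $x$ exactly, however small its nonzero coefficients are.

**Theorem 12** (Exact list recovery). *Let $\mu K\le\rho$, and take $(t,\theta)$ from Theorem 10. There is an explicit list $\mathcal L\subseteq\mathbb C^m$ of size $(m/(\theta\gamma))^{O(t)}$ with the following property. Every $K$-sparse solution $x$ of $Dx=s$ whose support has $\sigma_{\min}\ge\gamma$ is, for some $p\in\mathcal L$, the unique minimizer of*

$$\|y\|_1-\mathrm{Re}\langle p,y\rangle\qquad\text{subject to }Dy=s. \tag{7}$$

*In particular, there are at most $|\mathcal L|$ such solutions.*

*Proof.* Let $J$ pin $x$. On $\ker D$ we have $Ez=-z$, so (4) implies

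$$|\langle\sigma,z\rangle|\le(1-\theta)\|z_{\overline\Lambda}\|_1+2K\|z_J\|_\infty .$$

The right side is a seminorm on $\mathbb C^m$. By the Hahn–Banach theorem, $\langle\sigma,z\rangle=\langle p_0+g,z\rangle$ on $\ker D$ for two vectors $p_0$ and $g$. Here $p_0$ is supported on $J$ with $\|p_0\|_1\le2K$, and $g$ is supported on $\overline\Lambda$ with $\|g\|_\infty\le1-\theta$.

Let $\mathcal L$ be a grid that approximates every $t$-sparse vector of $\ell_1$ norm at most $2K$ to Euclidean distance $\theta\gamma/2$. Let $p\in\mathcal L$ approximate $p_0$. For $z\in\ker D$,

$$\gamma\|z_\Lambda\|\le\|Dz_\Lambda\|=\|Dz_{\overline\Lambda}\|\le\|z_{\overline\Lambda}\|_1 .$$

Moving from $x$ to $x+z$ therefore increases the objective by at least

$$\mathrm{Re}\langle\sigma-p,z\rangle+\|z_{\overline\Lambda}\|_1\ge\tfrac\theta2\|z_{\overline\Lambda}\|_1 .$$

This is positive unless $z=0$. ∎

For real rational data, (7) over real $y$ is a linear program. So for every fixed $b>0$, a sparsest representation can be found exactly in polynomial time whenever its size $K$ satisfies $\mu K\le\frac12+m^{-b}$. No other assumption is needed. For example, if $\mu=N^{-1/2}$ and $m\le N^2$, polynomial time reaches $\frac12\sqrt N+N^{0.49}$ atoms.

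Near the threshold, the list size is optimal unconditionally. For $\delta\le\frac14$, Theorem 12 allows $m^{O(1+\log m/\log(1/\delta))}$ solutions. If we keep all $m=q^{2n}$ points in the proof of Theorem 5, each alternating matrix gives a different sparsest representation. For $n\ge2$, their number is

$$q^{n(n-1)/2}=m^{\Omega(\log m/\log(1/\delta))}.$$

## VIII. Quantum query complexity

In this section $K,\gamma,\epsilon$ are fixed, and only oracle calls are counted.

**Theorem 13** (Queries at and beyond the threshold). *For the task of Definition 1 with $K\ge2$:*

1. *$\widetilde O(m^{K/(K+1)})$ queries suffice for every dictionary.*
2. *$\Omega(m^{2/3})$ queries are necessary when $\mu=1/(2K-1)$, $\gamma=1/\sqrt2$, and $\epsilon=1/2$.*
3. *If $K=2k^2+k$ with $k\ge2$ and $\mu$ is unrestricted, then $\Omega(m^{k/(k+1)})$ queries are necessary for some $\gamma,\epsilon$ depending only on $k$.*

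Part 1 combines Ambainis's subset search [24], swap tests on stored copies [25], a quantum OR argument [26], and binary search with a moving threshold [27].

*Proof.* *1)* Put $B=\sqrt K/\gamma$. For a tuple $\mathbf a\in[m]^K$, define

$$\mathrm{err}(\mathbf a)=\min_{\|x\|_1\le B}\Big\|s-\sum_ix_id_{a_i}\Big\|^2 .$$

This is $(1+B)^2$-Lipschitz in the Gram entries of $s,d_{a_1},\dots,d_{a_K}$.

One controlled query prepares $|d^+\rangle=(|0\rangle|0\rangle+|1\rangle|d\rangle)/\sqrt2$. Swap tests with a phase gate estimate $|1+\mathrm i^j\langle d,d'\rangle|^2$ for $j\in[4]$, and these four values determine $\langle d,d'\rangle$ linearly. Thus $\ell=\mathrm{polylog}(m)$ copies of each state suffice to estimate $\mathrm{err}(\mathbf a)$ within $\Delta=\epsilon^2/(2K\lceil\log m\rceil)$, with failure probability $0.01(2m)^{-K}$.

*A decision procedure.* Given a product set $\mathcal I\subseteq[m]^K$ and a threshold $\beta$, we distinguish two cases. In the first, some tuple in $\mathcal I$ has error at most $\beta$. In the second, all of them have error above $\beta+2\Delta$.

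Let $|\Omega\rangle$ consist of $|s^+\rangle^{\otimes\ell}$ and $K$ lists of $r\le m$ registers, each in the state $m^{-1/2}\sum_a|a\rangle|d_a^+\rangle^{\otimes\ell}$. There are $r^K$ ways $\pi$ to choose one register from each list. Let $M_\pi$ be the POVM element that accepts when the chosen indices lie in $\mathcal I$ and their estimated error is at most $\beta+\Delta$. Let $\Pi$ project onto the eigenvalues at least $\frac14$ of $H=\sum_\pi M_\pi$. Reflecting about $\Pi$ needs no queries.

In the second case,

$$\|\Pi\Omega\|^2\le4\langle\Omega,H\Omega\rangle\le0.04\left(\frac r{2m}\right)^K.$$

In the first case, measure the indices, which commutes with $H$. The lists contain a good tuple with probability at least $(r/(2m))^K$. When they do, the remaining state $\xi$ and the corresponding $\pi$ satisfy

$$\sqrt{0.99}\le\|M_\pi^{1/2}\xi\|\le\|\Pi\xi\|+\|H^{1/2}(I-\Pi)\xi\|\le\|\Pi\xi\|+\tfrac12 .$$

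Hence $\|\Pi\Omega\|^2\ge0.2(r/(2m))^K$. By Lemma 8(1), $O((m/r)^{K/2})$ reflections distinguish the two cases.

The state $|\Omega\rangle$ is a product of $Kr+1$ factors. The projectors onto these factors commute, and each can be tested coherently with $O(\ell)$ queries. To reflect about $|\Omega\rangle$, run Grover search for a factor that fails its test, flip the phase accordingly, and uncompute. This achieves inverse-polynomial error with $\widetilde O(\sqrt r)$ queries.

The total cost is $\widetilde O(r+\sqrt r\,(m/r)^{K/2})$. It equals the claimed bound at $r=\lceil m^{K/(K+1)}\rceil$.

*Search.* Start with $\mathcal I=[m]^K$ and $\beta=0$. Halve one factor of $\mathcal I$, and run the amplified decision procedure on the first half. Keep that half if it accepts, and the other half otherwise. Then increase $\beta$ by $2\Delta$. The set kept always contains a tuple of error at most $\beta$. After at most $K\lceil\log m\rceil$ steps it is a single tuple, of error at most $\epsilon^2$.

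*2)* Let $f$ be one-to-one or two-to-one on $n^2$ points. Choose disjoint random lists $L_1,L_2$ of $n$ points each. If $f$ is two-to-one, then with probability $\Omega(1)$ the lists contain exactly one colliding pair, with one point in each list. Condition on this event.

Let $w_1,\dots,w_K$ be unit vectors with pairwise overlap $-1/(K-1)$. Define $v_{i,j}=w_j\otimes|f(i)\rangle$ for $i\in L_1$ and $j\le\lceil K/2\rceil$, and for $i\in L_2$ and $j>\lceil K/2\rceil$. Lift these vectors by Lemma 4 with $c=1/(2K-1)$.

We obtain $m=Kn$ atoms, all overlaps are $\pm c$, and a dictionary query costs $O(1)$ queries to $f$. The colliding pair gives a $K$-sparse representation of $s$ with $\sigma_{\min}\ge1/\sqrt2$.

Now take at most $K$ atoms that do not involve both colliding points. The Gram matrix of their vectors $v$ is block diagonal, and its least eigenvalue is at least

$$1-\frac{\lceil K/2\rceil-1}{K-1}\ge\frac12.$$

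Lemma 4(2) applies with $\lambda=1/(2K)$, so $\kappa\ge\frac12$ and the distance to $s$ is at least $1/\sqrt3$. Every correct output therefore reveals the collision, which we can verify. Repeating a constant number of times and applying Lemma 8(2) gives $\Omega(n^{2/3})$.

*3)* Take a $k$-sum instance $y_1,\dots,y_n\in\mathbb Z_b^{2k}$, where $b=\lceil\sqrt n\rceil$. Assign each item a random class $i\in\{1,\dots,k\}$. With constant probability, a given solution has one item in each class.

Let all vectors $e,f,g$ below be orthonormal, and let $\ell\in[2k]$ index the digits. Before normalization, the atoms are

$$e_i+\sum_\ell f_{i,\ell,y_{j\ell}}\quad\text{for each item $j$ of class $i$},$$

$$e_{i,\ell}-f_{i,\ell,a}-g_{i-1,\ell,c}+g_{i,\ell,c+a}\quad\text{for all $i,\ell$ and all $a,c\in\mathbb Z_b$}.$$

There are $m=O(n)$ of them, and a dictionary query costs $O(1)$ input queries. The target is proportional to

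$$s_0=\sum_ie_i+\sum_{i,\ell}e_{i,\ell}+\sum_\ell(g_{k,\ell,0}-g_{0,\ell,0}).$$

A solution with one item per class, together with its partial sums in each digit, expresses $s_0$ as a sum of $K$ atoms. Each of these atoms has its own $e$ coordinate, so $\sigma_{\min}\ge(2k+1)^{-1/2}$.

Conversely, suppose that $K$ atoms approximate $s_0$ with error less than $\frac12$. The $K$ coordinates of type $e$ force exactly one atom each, with coefficient of modulus above $\frac12$. Hence no $f$ or $g$ coordinate outside the support of $s_0$ can be touched by exactly one chosen atom. All digits and partial sums therefore match, and the chosen items sum to zero. Lemma 8(3) completes the proof. ∎

## IX. Conclusion

Under QETH, the constant $1/2$ in the incoherence condition is the exact limit of polynomial-time sparse recovery, for quantum as well as classical algorithms. The problem does not become NP-hard at that point. It remains quasi-polynomial for all polylogarithmic $\mu K$, and NP-hardness begins only when $\mu K$ is a power of $m$.

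Our algorithm locates these boundaries, but its constants are not practical. Three gaps remain:

- For unbounded $\rho=\mu K$, the optimal exponent lies between $\rho^2+\log m$ and $\rho^2\log m$.
- For $\mu K<1$, our time lower bound uses inverse-polynomial $\epsilon$. We do not know whether it survives at constant precision.
- The query exponent above the threshold is determined only for $K=2$.
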